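\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]

\def\cW{{\cal W}}
\def\E{{\textsf E}}
\def\F{{\bf F}}
\def\EXP{\mbox{\sc exp}}

\begin{document}

\title{Coordinated Weighted Sampling: \\ A Short Proof that Shared Seeds are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a set of keys carries several weight assignments, a natural summary
holds one weighted sample for each assignment. Its size is the number of
distinct keys in these samples. The sharing theorem of Cohen, Kaplan, and
Sen states that the expected size is minimized by using the same random
seed for a key in all assignments, and that no other rank distribution has
this property. Their paper proves minimality for Poisson samples, gives a
partial argument for bottom-$k$ samples, and leaves the bottom-$k$ and
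$k$-mins cases as a conjecture.

We prove minimality for all three sample types by one short argument, which
uses only that an intersection of events is no more likely than any one of
them. A second short argument proves uniqueness.
\end{abstract}

\section{Introduction}\label{intro:sec}

A network operator may weigh IP flows by bytes, by packets, or by their
traffic in each hour of the day. Each choice is a {\em weight assignment}
over the same {\em keys}, and each calls for its own weighted sample. A key
that appears in several samples is stored once, so the samples should
overlap as much as possible.

Cohen, Kaplan, and Sen~\cite{CKS} studied this problem for Poisson,
bottom-$k$, and $k$-mins samples. All three are defined by random
{\em ranks}. The distribution of each rank is dictated by the corresponding
weight, and different keys are independent. The designer is free to choose
how the ranks of one key in different assignments depend on each other.
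{\em Shared-seed} ranks derive them all from one uniform random number.

The {\em sharing theorem}~\cite[Theorem~4.2]{CKS} states that shared-seed
ranks are the unique rank distribution that minimizes the expected number of
distinct keys. It underlies the claim of optimal summary size in the
introduction and conclusion of that paper. The argument there has two parts.
For Poisson samples, the probability that a key is stored is computed and
matched with a lower bound. For bottom-$k$ samples, the other keys are fixed,
their $k$th smallest ranks are treated as thresholds, and the Poisson
computation is reused. The second part shows that sharing a key's seed
minimizes the probability of storing {\em that} key. It does not account for
the keys it displaces, and the bottom-$k$ and $k$-mins cases are accordingly
posed as a conjecture. No argument is given for uniqueness. We are not aware
of a later proof of these parts.

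\subsection*{Contributions}

We give a self-contained proof of the whole theorem.
\begin{description}
\item[$\bullet$] {\bf Minimality:} We switch the keys to shared seeds one at
a time, and observe that a switch cannot make {\em any} key more likely to
be stored. This one step replaces both parts of the earlier argument and
settles the conjecture. It needs no formula for an inclusion probability and
no thresholds defined by order statistics. For Poisson samples alone it
reduces to the argument of~\cite{CKS}. The gain is that the full theorem now
costs essentially no more than that special case.
\item[$\bullet$] {\bf Uniqueness:} Every other rank distribution is strictly
worse on a data set of $k+1$ identical keys. The same construction serves
all three sample types.
\end{description}

\noindent{\bf Organization.}
Section~\ref{related:sec} discusses earlier work. Sections~\ref{prelim:sec}
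and~\ref{model:sec} give the definitions, and Section~\ref{sharing:sec}
contains the proof. For completeness, Section~\ref{jaccard:sec} gives a
brief proof of the other theorem of~\cite{CKS}, on Jaccard similarity.

\section{Related work}\label{related:sec}

\noindent{\bf Sample coordination.}
Shared seeds are the permanent random numbers of survey
sampling~\cite{BEJ,Ohlsson}. In computer science they underlie min-hash
sketches~\cite{Broder,Cohen97} and multi-objective samples~\cite{Cohen15}.
Moulton and Jiang~\cite{MJ} proved that shared-seed bottom-$1$ samples with
exponential ranks have Pareto optimal collision probabilities among all
sampling methods. That is a different guarantee from optimality on each data
set among rank distributions. Sun and Li~\cite{SL} reduce the union of
uniform samples further by giving a common rank to {\em different} keys that
never compete. They also argue by conditioning, one local change at a time,
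but their construction gives up independence between keys.

\smallskip
\noindent{\bf Common random numbers.}
The principle behind our minimality proof is classical. In simulation,
common random numbers are known to be optimal for comparing two outputs that
are monotone in the same direction in each input~\cite{RSS,GY}. This covers
the inequality we need when there are two assignments. For more assignments,
the inequality can also be derived from the extremality of comonotone vectors
for supermodular functions~\cite{Tchen} and the closure properties of the
supermodular order~\cite{MS}. Changing one independent block of variables at
a time is a standard device, used for example in McDiarmid's percolation
comparisons~\cite{McD}. We claim no novelty for these ideas. Our
contribution is to notice that they apply to the sharing theorem, and to give
a direct argument that needs none of these results.

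\section{Preliminaries}\label{prelim:sec}

Let $I$ be a finite set of keys. For each weight $w>0$ we are given a
continuous distribution function $\F_w$. For example, \EXP\ ranks have
$\F_w(x)=1-e^{-wx}$. A key $i$ of weight $w>0$ draws a {\em rank} $r(i)$
from $\F_w$, independently of other keys. A key of weight $0$ has rank
$+\infty$ and is never sampled.
\begin{description}
\item[$\bullet$] A {\em Poisson-$\tau$} sample contains $i$ if $r(i)<\tau$.
\item[$\bullet$] A {\em bottom-$k$} sample contains $i$ if $r(i)$ is finite
and fewer than $k$ keys have a smaller rank. (Ties between finite ranks have
probability $0$.)
\item[$\bullet$] A {\em $k$-mins} sample is the union of the bottom-$1$
samples from $k$ independent rounds of drawing ranks.
\end{description}
The following property of Poisson and bottom-$k$ samples is immediate from
the definitions:
\begin{equation}\label{mono:eq}
\mbox{\em Raising the rank of one key cannot add that key or remove any other key.}
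\end{equation}

\noindent{\bf Seeds.}
For $u\in(0,1)$ let $\F_w^{-1}(u)=\inf\{x \mid \F_w(x)\ge u\}$, and put
$\F_0^{-1}\equiv+\infty$. For $w>0$, the function $\F_w^{-1}$ is strictly
increasing and maps a uniform $u$ to a rank with distribution $\F_w$.
Conversely, if $r$ has distribution $\F_w$, then its {\em seed} $u=\F_w(r)$
is uniform, and $r=\F_w^{-1}(u)$ almost surely.

\section{Model and summary formats}\label{model:sec}

A {\em data set} consists of the keys $I$ and a weight $w^{(b)}(i)\ge 0$ for
each key $i$ and each $b$ in a finite set $\cW$ of assignments. Each key has
a {\em weight vector} $(w^{(b)}(i))_{b\in\cW}$ and a random {\em rank vector}
$(r^{(b)}(i))_{b\in\cW}$. As in~\cite{CKS}, a {\em rank distribution} is a
rule for drawing these vectors, such that
\begin{description}
\item[(i)] $r^{(b)}(i)$ has distribution $\F_{w^{(b)}(i)}$, and is $+\infty$
if the weight is $0$;
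\item[(ii)] the rank vectors of different keys are independent;
\item[(iii)] the distribution of a key's rank vector depends only on its
weight vector.
\end{description}
A rank distribution is thus a mapping from weight vectors to distributions of
rank vectors, and it applies to every data set.

\smallskip
\noindent{\bf Shared-seed ranks.}
Each key $i$ draws one independent uniform $u(i)\in(0,1)$ and sets
$r^{(b)}(i)=\F^{-1}_{w^{(b)}(i)}(u(i))$ for all $b\in\cW$.

\smallskip
\noindent{\bf The summary.}
Let $S^{(b)}$ be the sample defined by the ranks $r^{(b)}$, and let
$S=\bigcup_{b\in\cW}S^{(b)}$. Poisson samples may have a different threshold
$\tau^{(b)}$ for each $b$. For $k$-mins samples, the $k$ rounds are
independent draws from the rank distribution. By (i) and (ii), the
distribution of a single sample $S^{(b)}$ does not depend on the choice of
rank distribution.

\section{Optimal sharing}\label{sharing:sec}

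\begin{theorem}\label{sharing:thm}
Fix the family $\F_w$, and consider Poisson, bottom-$k$, or $k$-mins samples,
with any $k\ge 1$.
\begin{itemize}
\item[{\bf (a)}] On every data set (and for all Poisson thresholds),
shared-seed ranks minimize $\E[|S|]$ among all rank distributions. In fact,
they minimize $\Pr[i\in S]$ for every key $i$.
\item[{\bf (b)}] They are the only rank distribution that does so. Any other
has strictly larger $\E[|S|]$ on some data set (for some Poisson thresholds).
\end{itemize}
\end{theorem}

\subsection{Minimality}

\begin{proof}[Proof of (a)]
Since $\E[|S|]=\sum_i\Pr[i\in S]$, it suffices to fix a key $i$ and show that
shared seeds maximize $\Pr[i\notin S]$. For $k$-mins samples this probability
is the $k$th power of the one for bottom-$1$ samples, so we may assume
(\ref{mono:eq}).

Start from any rank distribution and {\em switch} the keys one at a time. To
switch $j$, replace its ranks by $r^{(b)}(j)=\F^{-1}_{w^{(b)}(j)}(u)$,
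$b\in\cW$, for one fresh uniform $u$. This preserves (i) and (ii), and the
last switch leaves us with shared-seed ranks. We show that no switch
decreases $\Pr[i\notin S]$.

Condition on the ranks of all keys other than $j$. The event
$A_b=\{i\notin S^{(b)}\}$ now depends only on $r^{(b)}(j)$, so it has the
same probability $q_b$ before and after the switch. Before the switch,
\[
\Pr[i\notin S]=\Pr\Big[\bigcap_b A_b\Big]\le \min_b q_b\ .
\]
After the switch, each $A_b$ is an interval of values of $u$, by
(\ref{mono:eq}). Up to an endpoint, it is $(1-q_b,1)$ if $j=i$ and $(0,q_b)$
if $j\ne i$. In either case the intervals are nested, so
$\Pr[i\notin S]=\min_b q_b$. Averaging over the conditioning completes the
proof.
\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of (b)]
Let $\Omega$ be a rank distribution that differs from shared seeds on a
weight vector $v$, and let $B=\{a\in\cW \mid v^{(a)}>0\}$. Under $\Omega$, the
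seeds $u^{(a)}$ ($a\in B$) of a key with weight vector $v$ are not almost
surely equal. Hence there are $b,c\in B$ and a rational $t\in(0,1)$ such that
\[
0<\Pr[u^{(b)}<t<u^{(c)}]=\Pr[u^{(c)}<t<u^{(b)}]\ .
\]
The equality holds because the seeds are uniform, so both sides are
$t-\Pr[u^{(b)}<t,\ u^{(c)}<t]$.

Take $k+1$ keys, all with weight vector $v$. For Poisson samples, take two
such keys and thresholds $\tau^{(a)}=\F^{-1}_{v^{(a)}}(t)$ for $a\in B$.
Samples for $a\notin B$ are empty. Every $a\in B$ selects keys by the same
rule applied to its seeds: those below $t$, the $k$ smallest, or the smallest
in each round. With shared seeds, therefore, $S=S^{(c)}$.

Under $\Omega$, with positive probability the first key has
$u^{(b)}<t<u^{(c)}$ and all the others have $u^{(c)}<t<u^{(b)}$ (in every
round, for $k$-mins). The first key then lies in $S^{(b)}\setminus S^{(c)}$.
Since $S\supseteq S^{(c)}$ always, we get $\E[|S|]>\E[|S^{(c)}|]$, and the
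right side is the shared-seed value.
\end{proof}

\subsection{Scope of the theorem}

\noindent{\bf Ties on a single data set.}
Uniqueness in~\cite{CKS} is stated without quantifiers. It has to be read as
in (b), because it fails if both the data set and the parameters are fixed.
Take \EXP\ ranks and two keys $x,y$ with weight vectors $(1,1)$ and $(1,2)$.
Consider any rank distribution with $r^{(2)}(x)=r^{(1)}(x)$ and
$r^{(2)}(y)\le r^{(1)}(y)$. Shared seeds are one example. Another takes
$r^{(2)}(y)$ to be the minimum of $r^{(1)}(y)$ and an independent exponential
variable with parameter $1$. For all three sample types (with a common
Poisson threshold), $x\in S$ exactly when $x\in S^{(1)}$, and $y\in S$
exactly when $y\in S^{(2)}$. So all these distributions have the same
$\E[|S|]$.

\smallskip
\noindent{\bf Independence between keys.}
Condition (ii) cannot be dropped. Take bottom-$1$ samples of three keys with
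weight vectors $(1,1)$, $(1,0)$, and $(0,1)$. With shared seeds, the two
samples agree with probability $1/3$. If the third key reuses the seed of the
second, in the manner of~\cite{SL}, they agree with probability $1/2$.

\smallskip
\noindent{\bf Intersections.}
The complements of nested events are nested. The proof of (a), applied to the
complements of the $A_b$, therefore shows that for Poisson and bottom-$k$
samples, shared seeds also maximize the probability that $i$ lies in
{\em all} of the samples.

\section{Weighted Jaccard similarity}\label{jaccard:sec}

The other theorem of~\cite{CKS} concerns {\em independent-differences} ranks,
which can be described as follows. For each key $i$, cut the interval
$(0,\max_b w^{(b)}(i)]$ into pieces at the points $w^{(b)}(i)$. Give each
piece an independent exponential variable whose parameter is its length. The
rank $r^{(b)}(i)$ is the least variable among the pieces contained in
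$(0,w^{(b)}(i)]$.

\begin{theorem}[{\cite[Theorem~4.1]{CKS}}]
With independent-differences ranks, two nonzero assignments $b,c$ have the
same minimum-rank key, with the same rank, with probability
\[
\frac{\sum_i\min\{w^{(b)}(i),w^{(c)}(i)\}}{\sum_i\max\{w^{(b)}(i),w^{(c)}(i)\}}\ .
\]
\end{theorem}
\begin{proof}
Let $P_b$ and $P_c$ be the sets of pieces, over all keys, used by $b$ and by
$c$. The variables are almost surely distinct, so the event occurs exactly
when the least variable in $P_b\cup P_c$ belongs to $P_b\cap P_c$. Each piece
of $P_b\cup P_c$ holds the least variable with probability proportional to
its length. The total lengths of $P_b\cap P_c$ and $P_b\cup P_c$ are the
numerator and the denominator.
\end{proof}

This is Broder's argument~\cite{Broder} applied to the pieces, and it rests on
the same race of exponentials as the proof in~\cite{CKS}. The statement there
mentions only the key, but its proof computes the event above. The rank has to
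be included, as a single key with weights $1$ and $2$ shows.

\section{Conclusion}\label{concl:sec}

Shared-seed ranks minimize the expected summary size for Poisson, bottom-$k$,
and $k$-mins samples, and they are the only rank distribution that always does
so. The minimality proof uses nothing about the samples beyond the
monotonicity property (\ref{mono:eq}). It therefore applies unchanged when
assignments have different sample sizes $k^{(b)}$ in bottom-$k$ sampling, or
when some use Poisson samples and others use bottom-$k$ samples.

\end{document}
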